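# LOWER BOUNDS FOR AFFINE SCALING INTERIOR POINT ALGORITHMS WITH SEPARATE HORIZONTAL AND VERTICAL STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine what step size rules can achieve in an affine scaling algorithm of Zhu, which backtracks along the sum of a scaled horizontal step and an unscaled vertical step. Let the model Hessian be exact and the trust region radii be bounded away from zero. Consider a regular solution at which some active variable occurs in the linearised constraints. We compute the density of nearby starting points from which some sequence of step sizes leads to that solution. It is at most $1/2$, and we characterise when it is zero. On a problem in three variables with a unique, regular solution, every strictly feasible starting point fails for all step sizes. We then weight the vertical step by the $p$-th power of the scaling. Convergence from all nearby interior points is possible if and only if $p\ge1$. For $p>0$, suitable step sizes give R-order at least $\min\{1+p,\sqrt2\}$ from a set of starting points of density one, and the same example shows that this order cannot be improved.

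## 1. Introduction

In this paper we prove lower bounds for interior point algorithms that solve

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0,\tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, by splitting each step in two. A vertical step $d^v$ reduces the linearised constraint violation. A horizontal step $d^h$ reduces a quadratic model in the null space of the linearised constraints.

Coleman and Li [4] developed an affine scaling trust region method for simple bounds. Zhu [13] carried it over to (1.1) in an economical way. His horizontal subproblem is scaled and his vertical subproblem is not. Neither contains the bounds, and neither depends on the solution of the other. Positivity is maintained by backtracking in

$$x_{k+1}=x_k+t_k(d_k^h+d_k^v).\tag{1.2}$$

Theorem 3.10 of [13] asserts global convergence. Theorem 4.5 there asserts that, near a solution, unit steps are taken and the radii stay bounded away from zero. A superlinear rate is inferred.

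Without bounds, separating the two subproblems costs little. Convergence remains two-step superlinear [8], although Byrd [1] and Yuan [12] showed that the one-step rate can be lost. With bounds, the unsplit affine scaling Newton method is locally quadratically convergent [9]. Established split step methods either scale and couple both parts [2] or confine the vertical step to variables without bounds [5]. We know of no earlier proof that some such precaution is necessary.

The closest negative result is the example of Wächter and Biegler [10], analysed further in [3]. There a class of interior point methods stalls from certain infeasible starting points, because the linearised equations are incompatible with the bounds. This cannot happen near a regular solution, where the free variables can absorb the residual. The local difficulties of the Coleman–Li method found in [6] are also different, since they arise when strict complementarity fails.

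The obstruction studied here is present at regular solutions, that is, under linear independence, strict complementarity and second-order sufficiency. Our lower bounds allow arbitrary $t_k\in[0,1]$, so they hold for every merit function and every monotone or nonmonotone backtracking rule. Suppose that the model Hessian is exact, the radii are bounded below, and some active variable occurs in the linearised constraints. We obtain the following results.

1. The starting points that can be steered to the solution have an explicit density $\vartheta\le1/2$. From a set of density $1-\vartheta$, all step sizes lead to an infeasible limit (Theorem 3.4). The failure extends to a general class of horizontal and vertical steps (Theorem 3.3).
2. On one problem in three variables, all strictly feasible starting points fail (Corollary 4.5). On this problem, even arbitrary radii and separate step sizes for $d^h$ and $d^v$ give no uniform local iteration bound (Theorem 4.6).
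3. Weight the vertical step by the $p$-th power of the scaling, so that $p=0$ gives the method of [13]. Then local convergence from all interior points is possible exactly when $p\ge1$. For $p>0$, the best R-order that step sizes can guarantee from a set of density one is $\min\{1+p,\sqrt2\}$. For $0<p\le1$ it becomes $1+p$ if the cross term of the Lagrangian is included (Theorems 4.2–4.4 and Corollary 4.5).

Section 2 describes the family of algorithms. Section 3 treats the density of failure, and Section 4 treats feasible starting points and rates.

## 2. Algorithm

Write $g=\nabla f$, $A=[\nabla c_1,\dots,\nabla c_m]$ and $W(x,\lambda)=\nabla^2f(x)-\sum_j\lambda_j\nabla^2c_j(x)$. The norm $\|\cdot\|$ is Euclidean, and $s^\pm=\max\{\pm s,0\}$. A subscript $k$ denotes evaluation at the iterate $x_k$, whose components are $x_{k,i}$.

Let $x>0$ and let $A(x)$ have full column rank. As in [13], the multiplier estimates $\lambda(x)$ and $\mu(x)=g-A\lambda(x)$ and the scaling satisfy

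$$A^T\Gamma\mu=0,\qquad \Gamma=\operatorname{diag}(\gamma_i),\qquad \gamma_i=\begin{cases}x_i,&\mu_i\ge0,\\1,&\mu_i<0,\end{cases}\qquad D=\Gamma^{-1/2}.\tag{2.1}$$

These relations have a unique solution, because they say that $\lambda(x)$ minimises the strictly convex, coercive, differentiable function

$$\lambda\mapsto\sum_i\Big\{x_i\big[(g-A\lambda)_i^+\big]^2+\big[(g-A\lambda)_i^-\big]^2\Big\}.\tag{2.2}$$

The exact model Hessian and the stopping measure of [13] are

$$B(x)=W(x,\lambda(x))+\operatorname{diag}(\mu_i^+/x_i),\qquad \chi(x)=\|D^{-1}\mu\|+\|c\|.$$

**Algorithm.** *Initialisation step.* Choose $p\ge0$, $b\ge0$ and $x_0>0$. Set $k=0$.

*Main step.*

(1) Choose a radius $\Delta_k>0$. Let $d_k^v$ be the solution with least $\|D_k^pd\|$ of

$$\min\|A_k^Td+c_k\|\quad\text{s.t.}\quad\|D_k^pd\|\le\Delta_k.\tag{2.3}$$

(2) Choose a symmetric matrix $B_k$ and a vector $w_k$ with $\|w_k\|\le b\|c_k\|$. Let $d_k^h$ solve

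$$\min\,(g_k+w_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad A_k^Td=0,\quad\|D_kd\|\le\Delta_k.\tag{2.4}$$

(3) Put $d_k=d_k^h+d_k^v$. Choose any $t_k\in[0,1]$ for which $x_{k+1}=x_k+t_kd_k>0$. Increase $k$ and return to (1).

We call any resulting sequence a *run*. Fix $\hat\Delta>0$, as small as desired. A *Newton run* is a run with $B_k=B(x_k)$ and $\Delta_k\ge\hat\Delta$ for all $k$.

REMARK 1. The algorithm of [13] generates runs with $p=0$ and $w_k=0$. Its penalty function, nonmonotone search, step-back factor and null steps affect only $t_k$ and $\Delta_k$.

REMARK 2. The vector $w_k$ allows an estimate of the cross term, and its bound is needed only near the solution under study. There the Lagrangian cross term $w_k=W(x_k,\lambda_k)d_k^v$ is admissible for large enough $b$. The full cross term $B(x_k)d_k^v$, which would couple the subproblems completely, need not be admissible when $p<1$.

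EXAMPLE 2.1. Let $x=(u,y)$, $f=u$ and $c=u+y-1$, and take $p=0$ and $w_k=0$. For any $B_k$ and $\Delta_k$, the step $d_k^h$ is a nonnegative multiple of $(-1,1)$, and $d_k^v$ is a multiple of $(1,1)$. Hence $y_k-u_k$ never decreases. If $y_0-u_0>1$, then

$$c_0\ge c_k>y_0-u_0-1>0\quad\text{for all }k.$$

The iterates are bounded, $y_k>1$, and the multiplier estimate for $u$ is $1/(1+u_k)$. With bounded $B_k$ and $\Delta_k$, Assumptions H1–H2 of [13] hold, and every limit point has $x_i>0$ or $\mu_i>0$ for each $i$. Yet no run satisfies the conclusion $\liminf\chi(x_k)=0$ of [13, Theorem 3.10].

## 3. Convergence analysis

We call $x_*$ a *regular solution* if the following two assumptions hold. They are in force from now on.

ASSUMPTION A1. The second derivatives of $f$ and $c$ are Lipschitz continuous near the feasible point $x_*$. The set $I=\{i:x_{*,i}=0\}$ is nonempty, and $F$ denotes its complement. For some $\lambda_*$, the vector $\mu_*=g_*-A_*\lambda_*$ vanishes on $F$ and is positive on $I$.

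ASSUMPTION A2. The rows of $A_*$ indexed by $F$ have rank $m$. The matrix $W_*=W(x_*,\lambda_*)$ is positive definite on $T=\{\zeta:A_*^T\zeta=0,\ \zeta_I=0\}$.

Let $a_i^T$ be the $i$-th row of $A_*$. Put $e=x-x_*$ and $e_k=x_k-x_*$. The letters $C$ and $\kappa$ denote positive constants, independent of $x$ and $k$, which may change between occurrences.

LEMMA 3.1. *At every iterate $x$ of a Newton run that is close enough to $x_*$, both trust region constraints are inactive, $A^Td=-c$, and*

$$d^v=-\Gamma^pAG^{-1}c,\qquad G=A^T\Gamma^pA,\qquad \|G\|+\|G^{-1}\|\le C,\tag{3.1}$$

$$\|d^h\|\le C\|e\|,\qquad \gamma_i=x_i,\qquad|x_i+d_i^h|\le Cx_i\|e\|\quad(i\in I),\tag{3.2}$$

$$\zeta^TW_*(e+d)=\zeta^T(W_*d^v-w)+O(\|\zeta\|\|e\|^2)\quad(\zeta\in T),\tag{3.3}$$

$$\|A_*^T(e+d)\|\le C\|e\|^2,\qquad\|e+d\|\le C(\|c\|+\|e\|^2).\tag{3.4}$$

*If $p\le1$ and $w$ is the Lagrangian cross term, then also $\|e+d\|\le C\|e\|^{1+p}$.*

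PROOF. The function (2.2) has value $O(\|e\|)$ at $\lambda_*$, and it is at least $\kappa\|(g-A\lambda)_F\|^2$. By A2, $\lambda(x)-\lambda_*=O(\|e\|^{1/2})$. Thus $\mu_i\ge\mu_{*,i}/2$ and $\gamma_i=x_i$ on $I$. Now (2.1) gives $A_F^T\Gamma_F\mu_F=O(\|e\|)$, while $\mu_F=O(\|e\|)-A_F(\lambda-\lambda_*)$. The entries of $\Gamma_F$ are bounded above and away from zero. Hence $\lambda-\lambda_*$ and $\mu_F$ are $O(\|e\|)$, and $G$ and $G^{-1}$ are bounded.

The vector in (3.1) is the solution of $A^Td=-c$ with least $\|D^pd\|$. It satisfies $\|D^pd^v\|^2=c^TG^{-1}c<\hat\Delta^2$, so it solves (2.3).

Let $E_I$ be the coordinate projection onto $I$. By A2, $W_*+K(E_I+A_*A_*^T)$ is positive definite for some $K$. Since $\mu_i/x_i\ge K$ on $I$ near $x_*$, the matrix $B(x)$ is positive definite on the null space of $A^T$. Without its trust region constraint, (2.4) therefore has a unique solution, given by

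$$Bd^h-A\xi=-\mu-w,\qquad A^Td^h=0.\tag{3.5}$$

Multiply each row $i\in I$ by $x_i/\mu_i$ to obtain

$$d_i^h+(x_i/\mu_i)(Wd^h-A\xi+w)_i=-x_i.\tag{3.6}$$

The resulting system has right-hand side $O(\|e\|)$. Its matrix is within $O(\|e\|)$ of that of the map

$$(v,\xi)\mapsto\big(v_I,\ (W_*v-A_*\xi)_F,\ A_*^Tv\big).$$

A null vector of this map has $v\in T$ and $v^TW_*v=0$, so $v=0$ and then $\xi=0$. Consequently $(d^h,\xi)=O(\|e\|)$, and (3.6) gives (3.2). It follows that $\|Dd^h\|^2=O(\|e\|)$, so the trust region constraint is inactive.

Expanding the rows of (3.5) indexed by $F$ gives

$$\big(W_*(e+d^h)+w-A_*(\lambda+\xi-\lambda_*)\big)_F=O(\|e\|^2).$$

Multiplication by $\zeta\in T$ proves (3.3). The first bound in (3.4) follows from $A^Td=-c$ and $c=A_*^Te+O(\|e\|^2)$.

Let the columns of $Z$ be a basis of $T$. By A2, the map $v\mapsto(v_I,A_*^Tv,Z^TW_*v)$ is injective. Applying it to $v=e+d$ yields

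$$\|e+d\|\le C\big(\|W_*d^v-w\|+\|e\|^p\|c\|+\|e\|^2\big),$$

which implies the two remaining assertions. ∎

LEMMA 3.2. *There is a norm $\|\cdot\|_*$ such that the steps of Lemma 3.1 satisfy $\|e+d\|_*\le\frac14\|e\|_*$ near $x_*$. In particular, for $t\in[0,1]$,*

$$(1-\tfrac54t)\|e\|_*\le\|e+td\|_*\le(1-\tfrac34t)\|e\|_*.\tag{3.7}$$

PROOF. Set $\|v\|_*=\|v\|+L\|A_*^Tv\|$. By (3.4),

$$\|e+d\|_*\le(C/L)\|e\|_*+C(1+L)\|e\|^2,$$

with $C$ independent of $L$. Take $L=8C$ and then shrink the neighbourhood. For (3.7), write $e+td=(1-t)e+t(e+d)$. ∎

Thus a Newton run never leaves a small $\|\cdot\|_*$-ball about $x_*$, and every nonzero step brings it closer to $x_*$. The next theorem shows that it may nevertheless have only a finite total step size available. The theorem is stated for general directions. Its proof normalises by the products $\prod(1-t_j)$, a device familiar from infeasible interior point methods [7].

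THEOREM 3.3. *Let $Y\in\mathbb R^{n\times m}$, $P=YA_*^T$ and $b_1>0$. Let $\omega\ge0$ be nondecreasing, with $\omega(s)\to0$ as $s\downarrow0$. Consider positive sequences $x_{k+1}=x_k+t_kd_k$, $t_k\in[0,1]$, whose directions satisfy*

$$\begin{gathered}\|d\|\le b_1\|e\|,\qquad\|A_*^T(e+d)\|\le\omega(\|e\|)\|e\|,\\ x_i+d_i\le-(Pe)_i+\omega(\|e\|)\|e\|\quad(i\in I)\end{gathered}\tag{3.8}$$

*in a fixed neighbourhood of $x_*$. For each $\varepsilon>0$ there is $\rho_\varepsilon>0$ with the following property. If $\|e_0\|\le\rho_\varepsilon$ and $(Pe_0)_i\ge\varepsilon\|e_0\|$ for some $i\in I$, then every such sequence has $\sum t_k\le2/\varepsilon$ and converges. Its limit is infeasible and is not stationary for $\min\{\|c(x)\|^2:x\ge0\}$.*

PROOF. Put

$$\rho=\|e_0\|,\qquad S=2/\varepsilon,\qquad R=\exp(b_1S),\qquad\eta=(1+\|Y\|)\,\omega(R\rho)R\rho.$$

Choose $\rho_\varepsilon$ so small that (3.8) applies within distance $R\rho$ of $x_*$ and

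$$(S+1)\exp(S)\,\eta\le\varepsilon\rho/2.$$

Write $\varphi_j=(Pe_j)_i$, $\tau_j=t_j/(1-t_j)$ and $\pi_j=\prod_{l<j}(1-t_l)$. We prove by induction on $k$ that $t_j<1$ for $j<k$ and that $\sum_{j<k}\tau_j\le S$. This is trivial for $k=0$.

Assume it for $k$. For $j\le k$ we then have $\|e_j\|\le R\rho$ and $\pi_j=\prod_{l<j}(1+\tau_l)^{-1}\ge\exp(-S)$. By (3.8), $\varphi_{j+1}\ge(1-t_j)\varphi_j-t_j\eta$. Dividing by $\pi_{j+1}$ for $j<k$ and summing, we obtain

$$\frac{\varphi_j-\eta}{\pi_j}\ge\varepsilon\rho-(S+1)\exp(S)\,\eta\ge\frac{\varepsilon\rho}2\qquad(j\le k).\tag{3.9}$$

The last condition in (3.8) now gives

$$0<x_{j+1,i}\le(1-t_j)x_{j,i}-t_j\pi_j\varepsilon\rho/2\qquad(j\le k).$$

Hence $t_k<1$. Dividing by $\pi_{j+1}$ and summing again, we find that

$$\frac{\varepsilon\rho}{2}\sum_{j\le k}\tau_j<x_{0,i}\le\rho.$$

This completes the induction.

Since $\sum t_k\le S$ and the directions are bounded, the sequence converges to some $\bar x$. By (3.9),

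$$\|Y\|\,\|A_*^T(\bar x-x_*)\|\ge\exp(-S)\,\varepsilon\rho/2.$$

Also $c(\bar x)=A_*^T(\bar x-x_*)+O(R^2\rho^2)$. After reducing $\rho_\varepsilon$ we have $c(\bar x)\ne0$, $\bar x_F>0$ and $\operatorname{rank}A_F(\bar x)=m$. Thus $A_F(\bar x)c(\bar x)\ne0$, and $\bar x$ is not stationary. ∎

REMARK 3. Conditions (3.8) hold for $d=d^h+d^v$ whenever $A_*^TY$ is the identity and, uniformly near $x_*$,

$$d^v=-Yc+o(\|e\|),\qquad A^Td^h=0,\qquad d^h=O(\|e\|),\qquad x_i+d_i^h\le o(\|e\|)\quad(i\in I).$$

Both orthogonal and coordinate bases for the vertical step are therefore covered.

Moreover, a better horizontal step does not help. By the implicit function theorem, (1.1) with right-hand side $c(x)$ in place of $0$ has a Karush–Kuhn–Tucker (KKT) point $\tilde x=x_*+O(\|e\|)$ with $\tilde x_I=0$. Any horizontal step that is uniformly superlinear for these problems, in the sense that $\|x+d^h-\tilde x\|=o(\|x-\tilde x\|)$, has the properties above.

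We say that a set has *density* $\vartheta$ if its share of the volume of $\{x>0:\|e\|<\rho\}$ tends to $\vartheta$ as $\rho\downarrow0$, for both inner and outer measure. Define

$$P=A_*(A_*^TA_*)^{-1}A_*^T,\qquad\vartheta=\frac{\operatorname{vol}\{v:\|v\|\le1,\ v_I\ge0,\ (Pv)_I\le0\}}{\operatorname{vol}\{v:\|v\|\le1,\ v_I\ge0\}}.\tag{3.10}$$

THEOREM 3.4. *Let $p=0$, and suppose that $I'=\{i\in I:a_i\ne0\}$ is nonempty.*

(i) *The starting points from which some Newton run converges to $x_*$ have density $\vartheta$. Those from which every Newton run converges to an infeasible point have density $1-\vartheta$.*

(ii) *We have $\vartheta\le1/2$. Furthermore, $\vartheta=0$ if and only if $0\in\operatorname{conv}\{a_i:i\in I'\}$.*

PROOF. Lemma 3.1 gives

$$x_i+d_i=-(Pe)_i+O(\|e\|^2)\quad(i\in I),\qquad P(e+d)=O(\|e\|^2),\tag{3.11}$$

and Theorem 3.3 applies with $Y=A_*(A_*^TA_*)^{-1}$. Letting $\varepsilon\downarrow0$, we see that the second set in (i) has lower inner density at least $1-\vartheta$.

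Conversely, let $\rho=\|e_0\|$ be small in terms of $\varepsilon$. Suppose that $x_{0,i}\ge\varepsilon\rho$ on $I$ and $(Pe_0)_i\le-\varepsilon\rho$ on $I'$, and take $t_k=1/2$. As long as the iterates are positive, (3.7) gives $\|e_k\|\le C(5/8)^k\rho$, so that $\sum2^k\|e_k\|^2\le C\rho^2$. By (3.11),

$$2^k(Pe_k)_i\le-\varepsilon\rho+C\rho^2<0\qquad(i\in I').$$

The rows of $P$ indexed by $I\setminus I'$ vanish. Hence (3.11) also gives

$$2^{k+1}x_{k+1,i}\ge\varepsilon\rho-C\rho^2>0\qquad(i\in I).$$

By induction all iterates are positive, and they converge to $x_*$. Letting $\varepsilon\downarrow0$, we see that the first set has lower inner density at least $\vartheta$. The two sets are disjoint, so (i) follows.

Suppose that $(v_I,v_F)$ and $(v_I,-v_F)$ both belong to the set in the numerator of (3.10). Then so does their midpoint $\bar v=(v_I,0)$. Therefore $\bar v^TP\bar v\le0$, which forces $\sum_{i\in I}v_ia_i=0$. This equation defines a null set, so $\vartheta\le1/2$.

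Finally, by A2, $(A_*^TA_*)^{-1}A_*^Tv$ ranges over $\mathbb R^m$ when $v_F$ varies with $v_I$ fixed. Thus $\vartheta>0$ exactly when some $h\in\mathbb R^m$ satisfies $a_i^Th<0$ for all $i\in I'$. By separation, this is equivalent to $0\notin\operatorname{conv}\{a_i:i\in I'\}$. ∎

REMARK 4. Wendel [11] proved that $\nu$ independent points with a common centrally symmetric density in $\mathbb R^m$ lie in an open half-space bounded by a hyperplane through the origin with probability

$$2^{1-\nu}\sum_{j=0}^{m-1}\binom{\nu-1}{j}.$$

If the $\nu=|I|$ active rows are drawn in this way, this is the probability that $\vartheta>0$. It tends to zero when $m\to\infty$ and $\liminf\nu/m>2$.

## 4. Local convergence

Feasible starting points form a null set, so Theorem 3.4 says nothing about them. We now show that curvature of the constraint can make all of them fail, and we measure the benefit of taking $p>0$.

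For $r>1$, a run has *R-order at least $r$* if $\|e_k\|\le C\beta^{r^k}$ for some $\beta\in(0,1)$. It has *R-order at most $r$* if $\|e_k\|\ge\beta^{r^k}$ for some $\beta\in(0,1)$ and all large $k$. The next two assumptions are used only where stated.

ASSUMPTION A3. We have $m=1$, the matrix $\nabla^2c(x_*)$ is positive definite, and $a_i>0$ for some $i\in I$.

ASSUMPTION A4. Some $\zeta\in T$ satisfies $\sum_{j\in F}(W_*\zeta)_j\,\omega_ja_j<0$ for all choices $\omega_j\in\{1,x_{*,j}^p\}$.

Assumption A4 keeps the cross term from vanishing. In the next two results we write $E_k=\|e_k\|_*$, and constants may depend on the run.

LEMMA 4.1. *Assume A3. Let a Newton run converge to $x_*$, with $c_k\ge0$ for infinitely many $k$. Then there is $\alpha>0$ such that, for all large $k$,*

$$c_k>0,\qquad c_{k+1}\ge(1-t_k)c_k+\alpha t_k^2E_k^2.\tag{4.1}$$

*Suppose further that, for all large $k$, real numbers $q_k$ satisfy*

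$$q_{k+1}\le(1-t_k)q_k+t_k(KE_k^2-h_k),\qquad K>0,\quad h_k\ge0.$$

*Then there is $M>0$ such that $Mc_{k+1}-q_{k+1}\ge t_kh_k$ for all large $k$.*

PROOF. Lemma 3.2 gives $\|d_k\|_*\ge\frac34E_k$. The second inequality in (4.1) follows from Taylor's theorem and $A_k^Td_k=-c_k$. Since $x_k>0$ and $x_{*,I}=0$, every $E_k$ is positive and infinitely many $t_k$ are positive. Hence $c_k$ eventually becomes positive and remains so.

By (3.7),

$$E_{k+1}^2\le(1-t_k)E_k^2-\tfrac12t_kE_k^2+t_k^2E_k^2.$$

Thus $\Psi_k=Mc_k-q_k-2KE_k^2$ satisfies

$$\Psi_{k+1}\ge(1-t_k)\Psi_k+t_kh_k+(M\alpha-2K)t_k^2E_k^2.$$

Fix a large $k_0$. As $c_{k_0}>0$, we can choose $M\ge2K/\alpha$ with $\Psi_{k_0}\ge0$. Induction gives $\Psi_{k+1}\ge t_kh_k\ge0$ for all $k\ge k_0$. ∎

THEOREM 4.2. *Assume A3. Let a Newton run converge to $x_*$, with $c_k\ge0$ for infinitely many $k$.*

(i) *Necessarily $p>0$.*

(ii) *If $p\le1$, then $c_{k+1}\ge\kappa c_k^{1+p}$ for large $k$, and the R-order is at most $1+p$.*

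(iii) *If A4 holds and $w_k=0$, then $\|e_{k+2}\|\ge\kappa\|e_k\|^2$ for large $k$, and the R-order is at most $\sqrt2$.*

PROOF. Throughout, $k$ is large and $i$ is the index in A3. By (3.1) and (3.2),

$$0<x_{k+1,i}\le(1-t_k)x_{k,i}+t_k\big(Cx_{k,i}E_k-\kappa x_{k,i}^pc_k\big).\tag{4.2}$$

Since $x_{k,i}\le E_k$, Lemma 4.1 applies with $q_k=x_{k,i}$ and $h_k=0$. It gives

$$x_{k,i}\le Mc_k.\tag{4.3}$$

(i) Suppose that $p=0$. By (4.3), $Cx_{k,i}E_k\le\kappa c_k/2$. Then (4.2) implies $t_k<1$, and together with (4.1) it gives

$$0<\frac{x_{k+1,i}}{c_{k+1}}\le\frac{x_{k,i}}{c_k}-\frac\kappa2\,\frac{t_k}{1-t_k}.$$

Hence $\sum t_k<\infty$, and a tail of the product $\prod(1-t_k)$ is positive. By (4.1), $c_k$ stays bounded away from zero. This contradicts $x_k\to x_*$.

(ii) Divide (4.2) by $x_{k,i}$ and use (4.3) and $p\le1$. With $\kappa_1=\kappa M^{p-1}$, we obtain

$$1-t_k>t_k(\kappa_1c_k^p-CE_k).$$

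We apply (4.1) in three cases.

- If $t_k\le1/2$, then $c_{k+1}\ge c_k/2$.
- If $t_k>1/2$ and $CE_k\le\kappa_1c_k^p/2$, then $c_{k+1}\ge\kappa_1c_k^{1+p}/4$.
- Otherwise $c_{k+1}\ge\alpha E_k^2/4\ge\kappa c_k^{2p}\ge\kappa c_k^{1+p}$.

This proves the recurrence. It implies $\log(1/c_k)=O((1+p)^k)$, and the bound on the order follows from $c_k\le C\|e_k\|$.

(iii) Since $p>0$, the entries of $\Gamma_k^p$ indexed by $I$ tend to zero. Thus (3.1) and A4 give $\zeta^TW_*d_k^v\ge\kappa c_k$. By (3.3), Lemma 4.1 applies with $q_k=-\zeta^TW_*e_k$ and $h_k=\kappa c_k$. It yields $t_kc_k\le CE_{k+1}$. Also $(1-t_k)c_k\le c_{k+1}\le CE_{k+1}$. Therefore

$$c_k\le CE_{k+1}.\tag{4.4}$$

If $t_k>1/2$, then $c_{k+1}\ge\alpha E_k^2/4$. Hence $E_{k+1}\ge\kappa E_k^2$ and, by (4.4), $E_{k+2}\ge\kappa E_k^2$. If $t_k\le1/2$, then (3.7) gives $E_{k+1}\ge3E_k/8$. So $E_{k+1}\ge\kappa E_k^2$ holds at every step. Using this at step $k+1$, we obtain $E_{k+2}\ge\kappa E_k^2$ in the second case as well. It follows that $\log(1/E_k)=O(2^{k/2})$. ∎

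We next show that these orders can be reached at every regular solution, for any $m$.

THEOREM 4.3. *Let $0<p\le1$, and consider either of the following cases:*

(a) *$w_k=0$ and $r=\min\{1+p,\sqrt2\}$;*

(b) *$w_k$ is the Lagrangian cross term and $r=1+p$.*

*Let $\varepsilon\in(0,1)$. If $x_0>0$, $\min_{i\in I}x_{0,i}\ge\varepsilon\|e_0\|$, and $\|e_0\|$ is small enough in terms of $\varepsilon$, then some Newton run from $x_0$ converges to $x_*$ with R-order at least $r$. In particular, such a run exists for a set of starting points of density one.*

PROOF. By Lemma 3.1 we may fix $C\ge1$ so that, near $x_*$, we have $\|c\|\le C\|e\|$, the bounds on $\|e+d\|$ in that lemma hold, and

$$\|c(x+td)\|\le(1-t)\|c\|+C\|e\|^2,\qquad x_i+d_i\ge-C(x_i\|e\|+x_i^p\|c\|)\quad(i\in I).\tag{4.5}$$

Put $M=2(C+1)^2$, and choose

$$L\ge\max\big\{CM^2,\ 4C\big(M+2(C+2)/\varepsilon\big)\big\}.$$

Define

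$$s_{-1}=s_0=\|e_0\|,\qquad\delta_k=L2^ks_k^{r-1},\qquad s_{k+1}=\delta_ks_k,\qquad t_k=1-\delta_k.$$

Then $\delta_{k+1}=2\delta_k^r$. If $s_0$ is small, we have $\delta_0\le1/2$, $\delta_{k+1}\le\delta_k/2$ and $\delta_k\le\beta^{r^k}$, where $\beta=2^{1/(r-1)}\delta_0<1$.

Let $\sigma_k=s_{k-1}$ in case (a) and $\sigma_k=s_k$ in case (b). In both cases $\sigma_k^2\le s_k^r$. In case (a) this follows from $s_k\ge s_{k-1}^r$ and $r^2\le2$. Since also $s_k\le\sigma_k$ and $r-1\le p$, we have

$$\sigma_k^2\le\frac{s_{k+1}}{L2^k},\qquad\sigma_k\le\frac{\delta_k}{L2^k},\qquad s_k^p\le\frac{\delta_k}{L2^k}.\tag{4.6}$$

We prove by induction that

$$\|e_k\|\le M\sigma_k,\qquad\|c_k\|\le(C+2)s_k,\qquad x_{k,i}\ge\varepsilon s_k/2\quad(i\in I).\tag{4.7}$$

Initially $\|e_0\|=s_0$, $\|c_0\|\le Cs_0$ and $x_{0,i}\ge\varepsilon s_0$. Assume (4.7) up to $k$. For $j\le k$ we have

$$x_{j,i}^{p-1}\|c_j\|\le2(C+2)s_j^p/\varepsilon.$$

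So (4.5), (4.6) and the choice of $L$ give

$$\frac{\|c_{j+1}\|}{s_{j+1}}\le\frac{\|c_j\|}{s_j}+2^{-j},\qquad\frac{x_{j+1,i}}{s_{j+1}}\ge(1-2^{-j-2})\frac{x_{j,i}}{s_j}.$$

Summing the first inequalities and multiplying the second proves the last two parts of (4.7) for $k+1$.

In case (a), $\delta_ks_{k-1}\le s_k/2$, and (3.4) gives

$$\|e_{k+1}\|\le\delta_kMs_{k-1}+C(C+2)s_k+CM^2\sigma_k^2\le\big(M/2+(C+1)^2\big)s_k=M\sigma_{k+1}.$$

In case (b), the last assertion of Lemma 3.1 gives

$$\|e_{j+1}\|/s_{j+1}\le\|e_j\|/s_j+2^{-j}\qquad(j\le k).$$

Hence $\|e_{k+1}\|\le3s_{k+1}\le M\sigma_{k+1}$.

Thus the iterates are positive and stay near $x_*$. Finally, $\|e_k\|\le Ms_{k-1}\le M\delta_{k-2}$ for $k\ge2$, which gives the stated order. ∎

To pass from a set of density one to all nearby interior points, the full scaling is required.

THEOREM 4.4. *Suppose that $a_i\ne0$ for some $i\in I$.*

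(i) *If $0\le p<1$, every neighbourhood of $x_*$ contains a nonempty open set of starting points from which all Newton runs converge to infeasible points.*

(ii) *Let $p\ge1$. Take $t_k=\theta_k\max\{t\in[0,1]:x_k+td_k\ge0\}$, where $\theta_k\in(0,1)$ and $1-\theta_k\le C\|d_k\|$. Then every such Newton run started close enough to $x_*$ converges to it, with $\|e_{k+2}\|\le C\|e_k\|^2$.*

PROOF. (i) By A2 and the implicit function theorem, for small $\sigma>0$ there is $\bar x=x_*+O(\sigma)$ with $\bar x_I=0$ and $c(\bar x)=\sigma a_i$. The numbers $a_i^TG^{-1}a_i$ are bounded away from zero, and (3.2) gives $d_i^h\le0$. Fix a sufficiently small $\sigma$. By (3.1), there is a closed ball $N$ about $\bar x$, of some radius $\eta>0$, on which $c\ne0$ and at whose positive points

$$d_i\le-\kappa x_i^p,\qquad\|d\|\le1.$$

For $x_k\in N$, the concavity of $s\mapsto s^{1-p}$ gives

$$x_{k+1,i}^{1-p}\le x_{k,i}^{1-p}-(1-p)\kappa t_k.$$

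Hence the steps taken up to and including a first exit from $N$ have total length at most $x_{0,i}^{1-p}/((1-p)\kappa)$. Consider the nonempty open set of $x_0>0$ with

$$\|x_0-\bar x\|+\frac{x_{0,i}^{1-p}}{(1-p)\kappa}<\eta.$$

From this set no exit is possible. Every Newton run then has finite length and converges in $N$.

(ii) Now (3.1) and (3.2) give $|x_i+d_i|\le Cx_i\|e\|$ on $I$, and $x_F+d_F>0$. Hence $1-t_k=O(\|e_k\|)$, and convergence follows from (3.7). Moreover,

$$\|c_{k+1}\|\le C\|e_k\|^2,\qquad\|e_{k+1}\|\le C(\|c_k\|+\|e_k\|^2)\le C\|e_k\|.$$

Combining two consecutive steps proves the assertion. ∎

We finish with a single problem on which all the bounds of Theorem 4.2 apply. For $x=(u,y,z)\ge0$, let

$$f(x)=u-3y-3z,\qquad c(x)=u+y+2z+\tfrac12x^TQx-\tfrac92,\qquad Q=\operatorname{diag}(1,2,1).\tag{4.8}$$

The feasible set is compact, and $A(x)=(1+u,\,1+2y,\,2+z)^T>0$ on the orthant. The point $x_*=(0,1,1)$ is a regular solution, with $\lambda_*=-1$, $\mu_*=(2,0,0)^T$ and $W_*=Q$. Assumption A3 holds. So does A4, with $\zeta=(0,-1,1)^T$, since the sum there equals $-3$.

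At any KKT point, $-3-\lambda(1+2y)\ge0$ forces $\lambda<0$. The Lagrangian is then strictly convex, so that point is the unique global minimiser. Thus $x_*$ is the only KKT point.

Also $A^Tx-c=\frac12x^TQx+\frac92>0$. Hence at every $x\ge0$ the equation $A^Td=-c$ has a solution with $x+d>0$, and the obstruction of [10] is absent on the whole orthant.

COROLLARY 4.5. *Consider Newton runs on (4.8) from any $x_0>0$ with $c(x_0)\ge0$, in particular from any strictly feasible point.*

(i) *If $p=0$, no such run has a KKT point as a limit point, and $\liminf\chi(x_k)>0$.*

(ii) *If $p>0$ and $w_k=0$, the greatest R-order of such a run is exactly $\min\{1+p,\sqrt2\}$.*

(iii) *If $0<p\le1$ and $w_k$ is the Lagrangian cross term, the greatest R-order is exactly $1+p$.*

PROOF. Every step has $A^Td=-sc$ for some $s\in[0,1]$. Therefore

$$c(x+td)=(1-ts)c(x)+\tfrac12t^2d^TQd,$$

and $c_k\ge0$ for all $k$. If $x_*$ is a limit point, then (3.7) implies $x_k\to x_*$. For $p=0$, Theorem 4.2(i) excludes this.

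Suppose that $\chi(x_k)\to0$ along a subsequence. That subsequence is bounded, because $c$ is coercive. By (2.1), $\lambda_k$ is a weighted mean of the ratios $g_j/A_j$ at $x_k$, so $\lambda_k\in[-3,1]$. Any limit of $(x_k,\lambda_k)$ along the subsequence has $c=0$, $\mu^-=0$ and $x_j(\mu_j^+)^2=0$ for all $j$. It is thus a KKT pair, which completes the proof of (i).

The upper bounds in (ii) and (iii) follow from Theorem 4.2. Theorem 4.3, or Theorem 4.4(ii) when $p>1$, shows that they are attained. For the starting point one may take any strictly feasible point with $y=z$ close enough to $x_*$, since such points have $u\ge\kappa\|e\|$. ∎

The starting points with $c(x_0)\ge0$ have density $1/2$. Hence the orders in Theorem 4.3 are the best that can be guaranteed on a set of density one.

Our last result allows the radii to tend to zero and the two parts of the step to be shortened separately.

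THEOREM 4.6. *On (4.8), take $p=0$, $w_k=0$ and arbitrary radii. Let each $B_k$ be either $B(x_k)$ or any positive definite diagonal matrix. Let*

$$x_{k+1}=x_k+t_k^hd_k^h+t_k^vd_k^v>0,\qquad t_k^h,t_k^v\in[0,1].$$

*If $x_0$ is strictly feasible, $u_0<1/28$ and $\liminf|c_k|=0$, then*

$$N\ge\frac{\|x_N-x_0\|^2}{56u_0}\qquad\text{for every }N.$$

PROOF. Consider an iterate with $u<1$ and $c\ge0$. If $\lambda\ge0$, the last two components of $\mu$ are negative. Then (2.1) shows that $\lambda$ has the sign of

$$\gamma_1(1+u)-3(1+2y)-3(2+z)<0,$$

a contradiction. So $\lambda<0$, and $B(x)$ is also diagonal and positive definite.

The optimality conditions of (2.4) give $(B+\nu D^2)d^h=-(g-A\tilde\lambda)$ with $\nu\ge0$. Since $A^Td^h=0$, the number $\tilde\lambda$ is a mean of the ratios $g_j/A_j$ with positive weights. The first ratio is positive and the other two are negative. Hence the first component of $d^h$ is negative.

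The vertical step is $d^v=-scA/\|A\|^2$ with $s\in[0,1]$, and direct expansion gives $\|A\|^2\le24+4c$. Put $\hat c=\min\{c,1\}$, $\sigma=t_k^vs$ and $h_k=x_{k+1}-x_k$. Then

$$u_{k+1}\le u_k-\sigma\hat c_k/28,\qquad c_{k+1}\ge(1-\sigma)c_k+\tfrac12\|h_k\|^2.\tag{4.9}$$

By induction, (4.9) holds for all $k$. It implies $\hat c_{k+1}\ge(1-\sigma)\hat c_k$, so $V_k=\hat c_k-28u_k$ is nondecreasing.

Since $\liminf c_k=0$, every $V_k$ is nonpositive. Thus $\hat c_k\le28u_0<1$, and so $\hat c_k=c_k$. Now (4.9) gives $V_{k+1}\ge V_k+\frac12\|h_k\|^2$. Consequently

$$\sum_k\|h_k\|^2\le-2V_0=56u_0,$$

and the Cauchy–Schwarz inequality finishes the proof. ∎

In such a sequence, halving the initial error takes at least $\|e_0\|^2/(224u_0)$ iterations. This number is unbounded over the strictly feasible points of every neighbourhood of $x_*$.

## Conclusions

We have shown that, with the exact model Hessian and radii bounded below, no backtracking rule makes the step of [13] locally convergent at a regular solution where an active variable occurs in the linearised constraints. Estimates of the cross term of size $O(\|c\|)$ do not change this. Weighting the vertical step does: the exponent $p=\sqrt2-1$ is the least that guarantees R-order $\sqrt2$ from a set of density one, and $p=1$ is the least that permits convergence from all nearby interior points. The positive results are local and use prescribed step sizes. We have not shown that a particular merit function accepts those step sizes, and a global convergence theory for the weighted algorithm remains to be developed.
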